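\documentclass[onecolumn,11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Zero-point Attracting Projection and the Computational Threshold of Semi-Random Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence guarantee of Zero-point Attracting Projection (ZAP) with the $\ell_1$ attractor survives the addition of arbitrary correct measurements. This paper asks how few Gaussian measurements any efficient algorithm with this property can use. For signals of length $N$ with $S=N^\theta$ nonzero entries whose magnitudes are distributed as $U$, the threshold is $2\kappa S\log(N/S)$, where
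\[
\kappa=\sup_{\tau>0}\frac{(\E[U;U\le\tau])^2}{\E[U^2;U\le\tau]} .
\]
Above it, the non-convex algorithm $\ell_0$-ZAP with a geometric parameter schedule is proved to converge linearly from the least squares solution, whatever measurements are added. Below it, recovery is proved to be at least as hard as finding a positive sparse vector planted in the kernel of a Gaussian matrix. Hardness of that problem for all polynomial-time algorithms is an assumption; for polynomial estimators of degree $N^{\Omega(1)}$ it is proved here. For Gaussian amplitudes $\kappa\approx0.65$, while $\ell_1$ minimization needs the constant $1$, and about $0.21$ suffices if nothing is added. Under the assumption, $\ell_0$-ZAP is therefore optimal, and correct extra measurements can triple the number of random measurements that efficient recovery requires.
\end{abstract}

\section{Introduction}

\subsection{Overview of ZAP and Semi-Random Sparse Recovery}

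In compressive sensing, a signal $x^*\in\R^N$ with $S$ nonzero entries is to be found from $y=Ax^*$. If $A$ is Gaussian and $S\ll N$, then $\ell_1$ minimization needs $(2+o(1))S\log(N/S)$ measurements, regardless of the nonzero values \cite{DT,ALMT}. Reweighting \cite{KXAH} and message passing \cite{Tak} can do better by exploiting unequal magnitudes. For binary signals there is low-degree evidence of a computational barrier \cite{FP}.

ZAP \cite{JGM} alternates between attracting the entries of an iterate to zero and projecting onto the solution space. Wang, Gu and Chen \cite{WGC} proved its convergence for the $\ell_1$ attractor. Their experiments favored the non-convex version, $\ell_0$-ZAP, whose analysis they left open. Chen and Gu \cite{CG} later treated weakly convex penalties. Their theorem assumes the null space condition under which $\ell_1$ minimization already succeeds, so it does not show a saving in measurements.

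The proof in \cite{WGC} rests on one inequality that holds throughout the solution space. Further correct equations only shrink that space, so they cannot spoil the guarantee, even if they are chosen maliciously. This is robustness to a \emph{semi-random}, or monotone, adversary \cite{FK}. Kelner, Li, Liu, Sidford and Tian \cite{KLLST} studied such adversaries in sparse recovery. They showed that standard greedy and non-convex methods can be made to fail, and gave a fast robust algorithm under conditions of restricted isometry type, which do not determine the constant in the number of measurements.

Two questions arise. Can a non-convex attractor beat $\ell_1$ minimization and keep this robustness? If so, how far can any efficient algorithm go? In community detection, a monotone adversary moves the information-theoretic threshold \cite{MPW}. In the present problem it cannot do so, because $x^*$ remains the unique sparsest solution. Any harm it does is computational. The possibility of such harm was raised for planted clique in \cite{BBKS}.

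\subsection{Our Work}

Both questions are answered for sublinear sparsity. Let there be $M=2cS\log(N/S)$ Gaussian measurements, and let the magnitudes have a density. The constant $\kappa$ of the abstract is then strictly smaller than one.

The first contribution is the convergence of $\ell_0$-ZAP for $c>\kappa$ against every adversary (Theorem~\ref{thm:upper}). It follows from a deterministic result (Theorem~\ref{thm:det}) in which the sparsity is replaced by the largest value of $\|x^*_\J\|_1^2/\|x^*_\J\|_2^2$ over index sets $\J$.

The main contribution is the matching converse. For $c<\kappa$ we reduce a planted vector problem to semi-random recovery (Theorem~\ref{thm:red}). The planted problem has polynomially fewer samples than known methods need, and its assumed hardness (Hypothesis~\ref{hyp}) involves no sharp constant. The constant $\kappa$ is produced by the reduction. We also prove, without any assumption, that low-degree polynomials fail on the planted problem (Theorem~\ref{thm:ld}), and hence on the recovery instances built from it.

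Finally, the threshold without an adversary is strictly below $\kappa$ for every amplitude density (Theorem~\ref{thm:random}). So there is always a range of $c$ in which recovery is easy and, under Hypothesis~\ref{hyp}, becomes hard when correct equations are added.

Section 2 defines the model and the algorithm. Sections 3 and 4 treat the two sides of the threshold. Section 5 compares it with other thresholds, and Section 6 concludes. The longer proofs are in the appendices.

\section{Preliminaries}

\subsection{Semi-Random Measurements}

Fix $\theta\in(0,1)$, $c>0$, and a probability density $\pi$ on $(0,\infty)$ with finite second moment. Let $U\sim\pi$, and write $\E[X;\mathcal E]$ for $\E[X\one_{\mathcal E}]$. Limits are taken as $N\to\infty$ with
\[
S=\lfloor N^\theta\rfloor,\qquad M=\lceil 2cS\log(N/S)\rceil .
\]
``With high probability'' means with probability tending to one.

\begin{definition}\label{def:model}
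The signal $x^*\in\R^N$ has a uniformly random support of size $S$, independent magnitudes with density $\pi$, and independent uniform signs. The matrix $G\in\R^{M\times N}$ has independent $\Nor(0,1)$ entries and is independent of $x^*$. An \emph{adversary} is a randomized map that sees $(x^*,G)$ and returns a matrix $A$ with polynomially many rows, among which all rows of $G$ occur. The decoder receives $A$ and $y=Ax^*$. It may know $\pi$, $S$ and $M$, but it is not told which rows came from $G$.
\end{definition}

Algorithms operate on real numbers by arithmetic, comparisons, square roots and exponentials. They may draw random numbers, and may be chosen separately for each problem size.

\subsection{Effective Sparsity and Gaussian Width}

The ratio $\|x\|_1^2/\|x\|_2^2$ is a familiar measure of sparsity \cite{Lopes}. We need its maximum over subvectors. With $0/0=0$, set
\[
K(x)=\max_{\J}\frac{\|x_\J\|_1^2}{\|x_\J\|_2^2}\le\|x\|_0,
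\qquad
\kappa=\sup_{\tau>0}\frac{(\E[U;U\le\tau])^2}{\E[U^2;U\le\tau]} .
\]

\begin{lemma}\label{lem:K}
Let $\psi(u)=4u(1-u)_+$. Then
\[
K(x)=\sup_{\alpha>0}\sum_i\psi(\alpha|x_i|),\qquad \kappa=\sup_{\alpha>0}\E\psi(\alpha U).
\]
Moreover $\kappa<1$, and $K(x^*)/S\to\kappa$ in probability.
\end{lemma}

\begin{proof}
Consider $4\alpha\|x_\J\|_1-4\alpha^2\|x_\J\|_2^2$. Its maximum over $\alpha$ is $\|x_\J\|_1^2/\|x_\J\|_2^2$. Its maximum over $\J$ is $\sum_i\psi(\alpha|x_i|)$, attained at $\J=\{i:|x_i|\le1/\alpha\}$. Exchanging the two maxima gives the first identity, and the second is proved in the same way.

The function $\E\psi(\alpha U)$ is continuous and vanishes as $\alpha\to0$ and $\alpha\to\infty$, so its supremum is attained. Since $\psi<1$ except at one point, $\kappa<1$. The functions $\psi(\alpha\,\cdot)$ all have total variation $2$ on $[0,\infty)$, so the last claim follows from the Glivenko--Cantelli theorem.
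\end{proof}

\begin{theorem}[\cite{Gordon}; see also \cite{CRPW}]\label{thm:gordon}
Let $\mathcal K$ be a closed subset of the unit sphere of $\R^N$, and let $w(\mathcal K)=\E\max_{h\in\mathcal K}\langle g,h\rangle$ with $g\sim\Nor(0,I_N)$. If $\sqrt{M-1}\ge w(\mathcal K)+u$ with $u>0$, then $\ker G$ meets $\mathcal K$ with probability at most $e^{-u^2/2}$.
\end{theorem}

\subsection{$\ell_0$-ZAP}

Up to a factor $\alpha$, which we absorb into the step-size, the attractor of $\ell_0$-ZAP \cite{JGM,WGC} is
\[
f_\alpha(x)=\mathrm{sgn}(x)\,(1-\alpha|x|)_+ ,
\]
applied entrywise. It is the derivative of the minimax concave penalty \cite{Zhang}. Let $A^\dagger$ be the Moore--Penrose inverse, let $P=I-A^\dagger A$, and assume $y\ne0$. The algorithm is
\begin{equation}\label{eq:zap}
x_0=A^\dagger y,\qquad x_{n+1}=x_n-\gamma_nPf_{\alpha_n}(x_n).
\end{equation}
Given $0<t\le\sqrt N$ and $0<\varepsilon<1/2$, we use the schedule
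\begin{equation}\label{eq:schedule}
R_n=\frac{2\|x_0\|_1}{t}\Big(1-\frac{\varepsilon^2t^2}{4N}\Big)^{n/2},\qquad
\alpha_n=\frac{t}{2R_n},\qquad
\gamma_n=\frac{\varepsilon tR_n}{2N}.
\end{equation}
Gradually sharpening the penalty is the idea of the smoothed $\ell_0$ method \cite{SL0}. Geometric step-sizes are standard for sharp problems \cite{DDMP}.

\section{Convergence Above the Threshold}

Subsection 3.1 gives the inequality that takes the place of Lemma 1 of \cite{WGC}. Subsection 3.2 derives convergence for a fixed matrix, and Subsection 3.3 applies it to semi-random measurements.

\subsection{Lemma}

\begin{lemma}\label{lem:key}
For all $x,x^*\in\R^N$, all index sets $\I$ and all $\alpha>0$, the deviation $h=x-x^*$ satisfies
\[
\langle h,f_\alpha(x)\rangle\ \ge\ \|h_{\I^c}\|_1-\alpha\|h\|_2^2-\frac{K(x^*_\I)}{4\alpha}-2\|x^*_{\I^c}\|_1 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. To see how the lemma is used, let $\I$ be the support of $x^*$ and suppose $\|h_{\I^c}\|_1\ge t\|h\|_2$. With $\alpha=t/(2\|h\|_2)$, the right side is at least $(t^2-K(x^*))\|h\|_2/(2t)$. A small attraction step thus moves toward $x^*$ as soon as $K(x^*)<t^2$. The same argument for the $\ell_1$ attractor requires $S<t^2$.

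\subsection{Main Result}

\begin{theorem}\label{thm:det}
Let $A$ be any matrix, $x^*$ any vector, and $y=Ax^*\neq0$. Suppose that an index set $\I$ satisfies
\begin{equation}\label{eq:width}
\|h_{\I^c}\|_1\ge t\|h\|_2\quad\text{for all }h\in\ker A,
\end{equation}
and that $K(x^*_\I)\le(1-2\varepsilon)t^2$. Then the sequence \eqref{eq:zap}--\eqref{eq:schedule} obeys
\[
\|x_n-x^*\|_2\le R_n\qquad\text{for every $n$ with }R_n\ge\frac{4\|x^*_{\I^c}\|_1}{\varepsilon t}.
\]
In particular, if $x^*$ is supported on $\I$, then $x_n$ converges to $x^*$ linearly.
\end{theorem}

The proof is in Appendix~\ref{app:det}. Condition \eqref{eq:width} is a fixed-support form of the width property \cite{KT}. It is preserved when rows are added to $A$. The theorem also covers compressible signals, for which the error bound is proportional to the $\ell_1$ norm of the tail.

\subsection{Exact Signal Recovery by $\ell_0$-ZAP}

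\begin{lemma}\label{lem:width}
Fix $\I$ with $|\I|=S$, and $u>0$. If
\[
\sqrt{M-1}\ge t\sqrt{2\log(N/S)}+\sqrt{2S}+u,
\]
then $G$ satisfies \eqref{eq:width} with probability at least $1-e^{-u^2/2}$.
\end{lemma}

\begin{proof}
Let $\mathcal K=\{h:\|h\|_2=1,\ \|h_{\I^c}\|_1\le t\}$ and $\lambda=\sqrt{2\log(N/S)}$. For $h\in\mathcal K$,
\[
\langle g,h\rangle\le\lambda t+\Big(\|g_\I\|_2^2+\sum_{i\notin\I}(|g_i|-\lambda)_+^2\Big)^{1/2}.
\]
Since $\E(|g_i|-\lambda)_+^2\le e^{-\lambda^2/2}=S/N$, we get $w(\mathcal K)\le\lambda t+\sqrt{2S}$. Now apply Theorem~\ref{thm:gordon}.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $c>\kappa$. Choose $\varepsilon\in(0,1/2)$ with $(1-2\varepsilon)(1-\varepsilon)c>\kappa$, and put $t^2=(1-\varepsilon)cS$. With high probability over $(x^*,G)$, for every matrix $A$ containing the rows of $G$ and every $n$,
\[
\|x_n-x^*\|_2\le\frac{2\sqrt N}{t}\Big(1-\frac{\varepsilon^2t^2}{4N}\Big)^{n/2}\|x^*\|_2 .
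\]
\end{theorem}

\begin{proof}
Let $\I$ be the support of $x^*$. By Lemmas~\ref{lem:K} and~\ref{lem:width}, with high probability $K(x^*)\le(1-2\varepsilon)t^2$ and \eqref{eq:width} holds on $\ker G\supseteq\ker A$. Apply Theorem~\ref{thm:det}, and note that $\|x_0\|_1\le\sqrt N\|x^*\|_2$.
\end{proof}

Relative error $\delta$ is thus reached after $O((N/S)\log(N/\delta))$ iterations. The density $\pi$ enters the algorithm only through the margin $\varepsilon$.

\section{Hardness Below the Threshold}

Subsection 4.1 states the planted problem, and Subsection 4.2 reduces it to semi-random recovery. Subsection 4.3 gives the unconditional lower bound for polynomials.

\subsection{The Planted Vector Problem}

\begin{definition}\label{def:planted}
Let $\pi_0$ be a probability density on an interval $[\tau_1,\tau_2]\subset(0,\infty)$, and let $\eta\in(0,1)$. For an integer $s$, put
\[
B=\lceil s^\eta\rceil,\qquad L=sB,\qquad m=\lceil s\log^4s\rceil .
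\]
The vector $z\in\R^L$ has $s$ nonzero entries, drawn independently from $\pi_0$ and placed at uniformly random positions. Given $z$, the matrix $Y\in\R^{m\times L}$ has independent rows with law $\Nor(0,I-zz^\T/\|z\|_2^2)$. An instance consists of $Y$, $\|z\|_1$ and $\|z\|_2$.
\end{definition}

\begin{hypothesis}\label{hyp}
For every $\pi_0$ and $\eta$, the output $\hat z$ of any polynomial-time algorithm satisfies $\PP(\|\hat z-z\|_2\le\|z\|_2/2)\to0$ as $s\to\infty$.
\end{hypothesis}

This is a search version of the planted sparse vector problem \cite{MW}, or of sparse principal component analysis with a negative spike \cite{BB}. Related assumptions were used for regression with correlated designs in \cite{KKMR,BDT}. Our version has positive entries, and we do not know how to derive it from the version with random signs. Theorem~\ref{thm:ld} therefore gives direct evidence for it.

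The methods known to us need about $\min(L,s^2)=s^{1+\eta}$ samples, whereas $m=s^{1+o(1)}$. The amplitudes are required to have a density because discrete amplitudes allow lattice attacks \cite{ZSWB}.

\subsection{Main Result Below the Threshold}

\begin{theorem}\label{thm:red}
Let $c<\kappa$. There are $\pi_0$, $\eta$, $p>0$, and a randomized polynomial-time map from planted instances with $s=\lfloor pS\rfloor$ to pairs $(\tilde A,\tilde y)$, with the following properties.
\begin{enumerate}
\item[(i)] $\tilde y=\tilde A\tilde x$, where $\tilde x$ is a signed permutation of $(z,x')$. The map produces $x'$ and the signed permutation.
\item[(ii)] Once $\|z\|_1$, $\|z\|_2$ and the random choices of the map are fixed, so are $\tilde y$, $x'$ and the signed permutation, and $\tilde A$ is an affine function of $Y$.
\item[(iii)] For some adversary, the law of $(x^*,A)$ in Definition~\ref{def:model} is within total variation $o(1)$ of the law of $(\tilde x,\tilde A)$.
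\end{enumerate}
\end{theorem}

We describe the idea here; the proof is in Appendix~\ref{app:red}. The vector $z$ plays the part of a subvector of $x^*$ that nearly attains $K(x^*)$. Let $w$ be its contribution to the Gaussian measurements, and put $b=w/\|z\|_1$. If $g$ is orthogonal to $z$, then the row $b_j\one+g$ has inner product exactly $w_j$ with $z$. Correct equations for $z$ can therefore be written down without knowing $z$.

Two obstacles remain. First, all $L$ columns built in this way have mean $b$, although most of them lie outside the support. A set of $N$ Gaussian columns contains that many with an apparent mean $b$ if $\|b\|_2^2<2\log(N/L)$. Since $\|b\|_2^2\approx M/K(x^*)$ and $\eta$ is small, this is the condition $c<\kappa$.

Second, in a true Gaussian matrix the larger entries of $z$ have columns that are more correlated with $w$. The map cannot imitate this. Instead it outputs many candidates for each row, so that someone who knows $z$ could pick a correctly distributed one. The other candidates are the rows added by the adversary.

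Planting through a negative spike comes from \cite{BKW}, and rejection sampling is a standard tool of average-case reductions \cite{BBH}.

\begin{corollary}\label{cor:hard}
Assume Hypothesis~\ref{hyp} and let $c<\kappa$. There are an adversary and $\delta>0$ such that every polynomial-time decoder satisfies
\[
\PP\big(\|\hat x-x^*\|_2\le\delta\|x^*\|_2\big)\to0 .
\]
\end{corollary}

\begin{proof}
Run the decoder on $(\tilde A,\tilde y)$, undo the signed permutation, and let $\hat z$ consist of the first $L$ coordinates. By (iii), the success probability changes by $o(1)$, and $\|\tilde x\|_2^2\le2S\,\E U^2$ with high probability. Also $\|z\|_2^2\ge\tau_1^2s$. For small $\delta$, success therefore gives $\|\hat z-z\|_2\le\|z\|_2/2$ outside an event of probability $o(1)$.
\end{proof}

\subsection{Low-Degree Polynomials}

\begin{theorem}\label{thm:ld}
Let $B\le s\le m$ and $L=sB$. Let $z\in\R^L$ have $s$ prescribed nonzero values in $[\tau_1,\tau_2]$ at uniformly random positions, and let $Y$ be as in Definition~\ref{def:planted}. Put $\chi=\tau_2/\tau_1$. If an integer $D\ge1$ satisfies
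\begin{equation}\label{eq:D}
8D(36\chi D^2)^3\le\sqrt{L/m},
\end{equation}
then every polynomial map $F:\R^{m\times L}\to\R^L$ of degree at most $D$ has
\[
\E\|F(Y)-z\|_2^2\ge(1-9/B)\,\|z\|_2^2 .
\]
\end{theorem}

With the parameters of Definition~\ref{def:planted}, polynomials of degree $s^{\eta/15}$ are thus asymptotically no better than the zero estimator.

The low-degree bounds in \cite{MW,KKMR,BDT} concern detection against pure noise. No such bound can hold here for small $\eta$, because positivity of $z$ visibly reduces $\|Y\one\|_2$. The proof, in Appendix~\ref{app:ld}, treats estimation directly. It combines the cumulant method of \cite{SchW} with the dual certificate viewpoint of \cite{SoW}. Since the noise is singular and depends on the signal, the certificate is obtained as the fixed point of a contraction.

\begin{corollary}\label{cor:ld}
Let $c<\kappa$. There is $\delta>0$ such that, for large $N$, every estimator $\hat x$ that is a polynomial of degree at most $N^\delta$ in $\tilde A$, with coefficients depending arbitrarily on $\tilde y$, has $\E\|\hat x-\tilde x\|_2^2\ge\delta S$.
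\end{corollary}

\begin{proof}
Condition on the nonzero values of $z$ and on the random choices of the map. By (ii), the induced estimator of $z$ is a polynomial in $Y$ of degree at most $N^\delta$. For small $\delta$, Theorem~\ref{thm:ld} bounds its mean square error below by $(1-9/B)\tau_1^2s$.
\end{proof}

Corollary~\ref{cor:ld} does not use Hypothesis~\ref{hyp}. It concerns the law of $(\tilde x,\tilde A)$, which can be coupled to agree with a semi-random instance with probability $1-o(1)$.

\section{Comparison of Thresholds}

To measure the effect of the adversary, consider the case $A=G$ and put
\[
\kappa_0=\sup_{\tau>0}\tau^{-2}\,\E[U^2;U\le\tau].
\]

\begin{theorem}\label{thm:random}
We have $\kappa_0<\kappa$. If $A=G$ and $c>\kappa_0$, then a polynomial-time algorithm recovers $x^*$ exactly with high probability.
\end{theorem}

Thresholds of this kind are known from the state evolution of message passing \cite{Tak}, and we claim no novelty for the constant $\kappa_0$. Appendix~\ref{app:random} gives a short proof in our model, using iterative hard thresholding \cite{IHT}.

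The table lists the constants $c$ for three laws of the nonzero entries. Decimals are rounded values of the formulas.

\begin{center}
\begin{tabular}{lccc}
\hline
Nonzero entries & No adversary ($\kappa_0$) & Semi-random ($\kappa$) & $\ell_1$ minimization\\
\hline
Uniform on $[-1,1]$ & $1/3$ & $3/4$ & $1$\\
Gaussian & $0.21$ & $0.65$ & $1$\\
Laplace & $0.17$ & $0.56$ & $1$\\
\hline
\end{tabular}
\end{center}

For $\kappa<c<1$, $\ell_0$-ZAP succeeds against every adversary, while $\ell_1$ minimization fails already for $A=G$. For $\kappa_0<c<\kappa$, the signal can be computed efficiently from the Gaussian equations alone. Under Hypothesis~\ref{hyp}, it cannot be computed efficiently once those equations are mixed with suitable other correct ones.

\section{Conclusion}

With a geometric schedule, $\ell_0$-ZAP recovers a sparse signal from $(2\kappa+o(1))S\log(N/S)$ Gaussian measurements. This is fewer than $\ell_1$ minimization needs, and the guarantee is unaffected by additional correct measurements. Below this number, low-degree polynomials fail, and under Hypothesis~\ref{hyp} so does every polynomial-time algorithm. The same quantity $K(x^*)$ governs both sides. The corresponding thresholds for $S$ proportional to $N$ and for noisy measurements are not determined here.

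\begin{appendices}

\section{The Proof of Lemma~\ref{lem:key}}\label{app:key}

Let $a$ and $x$ be scalars and $h=x-a$. We claim that
\begin{align}
hf_\alpha(x)&\ge-\alpha h^2-|a|(1-\alpha|a|)_+,\label{eq:s1}\\
hf_\alpha(x)&\ge|h|-\alpha h^2-2|a|.\label{eq:s2}
\end{align}

For \eqref{eq:s1}, assume $a\ge0$ by symmetry. The left side is nonnegative unless $0<x<a$. In that case $|h|\le a$, and
\[
-hf_\alpha(x)=|h|(1-\alpha a+\alpha|h|)_+\le a(1-\alpha a)_++\alpha h^2 .
\]

For \eqref{eq:s2}, if $|h|\le|a|$ then $hf_\alpha(x)\ge-|h|\ge|h|-2|a|$. Otherwise $x$ has the sign of $h$, so $hf_\alpha(x)=|h|(1-\alpha|x|)_+\ge0$. This settles the case $\alpha|h|\ge1$. If $\alpha|h|<1$, then $|x|\le|h|+|a|$ gives $hf_\alpha(x)\ge|h|-\alpha h^2-|a|$.

Sum \eqref{eq:s1} over $\I$ and \eqref{eq:s2} over $\I^c$. By Lemma~\ref{lem:K},
\[
\sum_{i\in\I}|x_i^*|(1-\alpha|x_i^*|)_+\le K(x^*_\I)/(4\alpha),
\]
and the lemma follows. \qed

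\section{The Proof of Theorem~\ref{thm:det}}\label{app:det}

Put $h_n=x_n-x^*\in\ker A$ and $e=\|x^*_{\I^c}\|_1$. We use induction on $n$. If $R_0\ge4e/(\varepsilon t)$, then $e\le\|x_0\|_1$, and \eqref{eq:width} gives $t\|h_0\|_2\le\|x_0\|_1+e\le tR_0$.

Now let $R=R_n\ge4e/(\varepsilon t)$, $\gamma=\gamma_n$, and $r=\|h_n\|_2\le R$. Then $2e\le\varepsilon tR/2$ and $K(x_\I^*)/(4\alpha_n)\le(1-2\varepsilon)tR/2$. Lemma~\ref{lem:key} and \eqref{eq:width} yield
\[
\langle h_n,f_{\alpha_n}(x_n)\rangle\ge tr-\frac{tr^2}{2R}-\frac{(1-\varepsilon)tR}{2}.
\]
Since $Ph_n=h_n$ and $\|Pf_{\alpha_n}(x_n)\|_2^2\le N$,
\[
\|h_{n+1}\|_2^2\le\phi(r):=r^2-2\gamma\Big(tr-\frac{tr^2}{2R}-\frac{(1-\varepsilon)tR}{2}\Big)+\gamma^2N .
\]
The function $\phi$ is convex, so it suffices to check the endpoints of $[0,R]$:
\begin{align*}
\phi(R)&=R^2-\gamma\varepsilon tR+\gamma^2N=R^2\Big(1-\frac{\varepsilon^2t^2}{4N}\Big)=R_{n+1}^2,\\
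\phi(0)&=\frac{t^2R^2}{N}\Big(\frac{\varepsilon(1-\varepsilon)}2+\frac{\varepsilon^2}4\Big)\le\frac{R^2}4\le R_{n+1}^2 .
\end{align*}
Hence $\|h_{n+1}\|_2\le R_{n+1}$. \qed

\section{The Proof of Theorem~\ref{thm:red}}\label{app:red}

\subsection*{Choice of parameters}

Since $c<\kappa$, there is an interval $[\tau_1,\tau_2]\subset(0,\infty)$ such that
\[
\PP(U\in[\tau_1,\tau_2])\,\frac{(\E V)^2}{\E V^2}>c,
\]
where $V$ has the conditional density $\pi_0$ of $U$ on this interval. Choose $0<p<\PP(U\in[\tau_1,\tau_2])$ and $\varepsilon\in(0,1/2)$ with $c<(1-2\varepsilon)p(\E V)^2/\E V^2$. Then choose $\eta\in(0,1)$ with $\theta\eta<\varepsilon^2(1-\theta)/8$. Put
\[
s=\lfloor pS\rfloor,\quad \chi=\frac{\tau_2}{\tau_1},\quad \mu=\|z\|_1,\quad\nu=\|z\|_2,\quad
\rho=\frac{2L}{N-S},\quad \ell=\log\frac1{2\rho}.
\]
For large $N$ we have $\ell\ge(1-\varepsilon^2/8)\log(N/S)$, and therefore
\begin{equation}\label{eq:few}
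Be^{-\varepsilon^2\ell/4}\to0 .
\end{equation}

Let $w\sim\Nor(0,\nu^2I_M)$ and $b=w/\mu$. By the law of large numbers,
\[
\|b\|_2^2=(1+o_{\PP}(1))\,\frac{M\,\E V^2}{s(\E V)^2},
\]
which is below $2(1-2\varepsilon)\log(N/S)$ with high probability. Hence, with high probability,
\begin{equation}\label{eq:good}
\|b\|_2^2\le2(1-\varepsilon)\ell,\qquad \max_j|w_j|\le2\nu\sqrt{\log N}.
\end{equation}
Since $\sqrt s\,\nu/\mu\le\chi$, the second bound implies $|b_j|\le2\chi\sqrt{(\log N)/s}$ for all $j$.

\subsection*{A stopped Gaussian law}

The likelihood ratio of $\Nor(b,I_M)$ to $\Nor(0,I_M)$ is too heavy-tailed for our purpose, so we switch off the drift when the ratio becomes large. For $u\in\R^M$ let
\[
\Lambda_j(u)=\exp\sum_{i\le j}(b_iu_i-b_i^2/2).
\]
Let $\sigma$ be the first $j$ with $\Lambda_j\ge e^\ell$, or $\sigma=M$ if there is none, and put $\Lambda=\Lambda_\sigma$. The event $\{j\le\sigma\}$ depends only on $u_1,\dots,u_{j-1}$. We can therefore define a law $Q$ by
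\[
u_j=b_j\one_{\{j\le\sigma\}}+\xi_j,\qquad \xi_1,\dots,\xi_M\ \text{independent }\Nor(0,1).
\]
Multiplying the conditional densities shows that $Q$ has density $\Lambda$ with respect to $\Nor(0,I_M)$.

Assume \eqref{eq:good}. If $\sigma<M$, then $\sum_{i\le\sigma}b_i\xi_i\ge\ell-\|b\|_2^2/2\ge\varepsilon\ell$. The maximal inequality for the exponential martingale gives
\begin{equation}\label{eq:stop}
Q(\sigma<M)\le\exp\Big(-\frac{\varepsilon^2\ell^2}{2\|b\|_2^2}\Big)\le e^{-\varepsilon^2\ell/4}.
\end{equation}
If $\rho\Lambda>1$, then $\Lambda_\sigma>2e^\ell>2\Lambda_{\sigma-1}$, so $b_j\xi_j+b_j^2/2>\log2$ for some $j$. Thus
\begin{equation}\label{eq:over}
\zeta:=Q(\rho\Lambda>1)\le Me^{-\Omega(s/\log N)}=o(1/N).
\end{equation}

Suppose that a column $u\sim\Nor(0,I_M)$ is \emph{marked} with probability $\min(1,\rho\Lambda(u))$. The overall marking probability lies in $[\rho(1-\zeta),\rho]$. The law $Q'$ of a marked column has density at least $\Lambda$ on $\{\rho\Lambda\le1\}$. So $Q'$ is within total variation $\zeta$ of $Q$.

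\subsection*{The map}

Put $r=\lceil\log^2N\rceil$, $C_0=5\chi$ and $H=\lceil N^{2(C_0+3)^2+1}\rceil$. For large $N$ we have $Mr\le m$. Label $Mr$ of the rows of $Y$ as $g_{jl}$, with $j\le M$ and $l\le r$.

\begin{enumerate}
\item Draw $w\sim\Nor(0,\nu^2I_M)$ and set $b=w/\mu$.
\item Draw $S$ independent magnitudes from $\pi$, and discard the first $s$ that lie in $[\tau_1,\tau_2]$. Attach an independent $\Nor(0,I_M)$ column to each remaining magnitude.
\item Draw $N-S$ independent $\Nor(0,I_M)$ columns, each with signal value zero. Mark them independently as above, and discard the first $L-s$ marked ones.
\item The $N-L$ retained columns form a matrix $C$, and their signal values form $x'$. For $j\le M$ and $k\le H$, draw $\omega_{jk}$ uniformly from the unit sphere of $\R^r$. Output the row and the measurement
\[
\Big(b_j\one+\sum_{l=1}^r\omega_{jkl}\,g_{jl},\ \ C_{j,\cdot}\Big),\qquad w_j+(Cx')_j .
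\]
\item Apply a uniformly random signed permutation to the $N$ columns.
\end{enumerate}

If step 2 or step 3 has too few eligible items, further items are discarded arbitrarily. This has probability $o(1)$, by the choice of $p$ and because the expected number of marks is at least $2L(1-\zeta)$ under \eqref{eq:good}.

Since $\langle g_{jl},z\rangle=0$ and $b_j\langle\one,z\rangle=w_j$, property (i) holds. Property (ii) is clear from the construction. To prove (iii), we select one of the $H$ rows for each $j$ so that the selected rows form a nearly Gaussian matrix. The selection uses $z$; it belongs to the analysis only.

\subsection*{Selecting one row}

\begin{lemma}\label{lem:select}
Let $g_1,\dots,g_r$ be independent standard Gaussian vectors in a nonzero subspace $\mathcal H$. Let $\omega_1,\dots,\omega_H$ be independent uniform unit vectors in $\R^r$, independent of the $g_l$. Let $\Delta\in\mathcal H$ with $\|\Delta\|_2\le C_0\sqrt{\log N}$. For large $N$, there is a randomized choice of $k$ such that the law of $\sum_l\omega_{kl}g_l$ is within total variation $N^{-2}$ of the law of $\Delta+g_1$.
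\end{lemma}

\begin{proof}
Write $\Delta=\|\Delta\|_2\,e$ with a unit vector $e\in\mathcal H$, and let $\xi_l=\langle g_l,e\rangle$. Except with probability $2e^{-r/16}$, we have $r/2\le\|\xi\|_2^2\le2r$. Fix such a $\xi$. The variables $a_k=\langle\omega_k,\xi\rangle$ are independent with density
\[
q(a)=\frac{c_r}{\|\xi\|_2}\Big(1-\frac{a^2}{\|\xi\|_2^2}\Big)_+^{(r-3)/2},
\]
where $c_r/\sqrt r$ tends to $\varphi(0)$ and $\varphi$ is the standard normal density. Consider the interval $|a|\le(C_0+3)\sqrt{\log N}$. Using $1-x\ge e^{-2x}$ for $0\le x\le1/2$, we get on this interval
\[
q(a)\ge\tfrac14e^{-2a^2}\ge q_0:=\tfrac14N^{-2(C_0+3)^2}.
\]

Accept index $k$ with probability $q_0\varphi(a_k-\|\Delta\|_2)/q(a_k)$ if $a_k$ lies in the interval, and reject it otherwise. Choose the first accepted index, or $k=1$ if there is none. Each index is accepted with probability at least $q_0/2$, so some index is accepted except with probability $e^{-N/8}$. The accepted value has law $\Nor(\|\Delta\|_2,1)$ conditioned on the interval, whose complement has mass at most $2N^{-9/2}$.

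The components of the $g_l$ orthogonal to $e$ are independent of everything used in the choice. Their combination with the unit vector $\omega_k$ is therefore a standard Gaussian vector in $\mathcal H\cap e^\perp$, independent of $a_k$. The three error probabilities sum to less than $N^{-2}$.
\end{proof}

\subsection*{The law of the selected rows}

Condition on $z$ and $w$ satisfying \eqref{eq:good}, and let $\mathcal T$ be the support of $z$. We select rows for $j=1,\dots,M$ in turn. Their first $L$ coordinates form a matrix $X\in\R^{M\times L}$.

Let $\mathcal S_j$ be the set of columns of $X$ outside $\mathcal T$ for which $\sigma<j$. It is determined by the rows already selected. Put
\[
\Delta_j=\frac{w_j}{\nu^2}\,z-b_j\one_{\mathcal T\cup\mathcal S_j}.
\]
Then $\langle\Delta_j,z\rangle=w_j-b_j\mu=0$. If $|\mathcal S_j|\le s$, then also
\[
\|\Delta_j\|_2\le|w_j|/\nu+|b_j|\sqrt{2s}\le C_0\sqrt{\log N}.
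\]
In that case select row $j$ by Lemma~\ref{lem:select}, with $\mathcal H=z^\perp$ and $\Delta=\Delta_j$. Otherwise select it arbitrarily.

Compare this with the ideal process
\begin{equation}\label{eq:ideal}
X_{j,\cdot}=b_j\one+\Delta_j+g_j=\frac{w_j}{\nu^2}\,z+b_j\one_{(\mathcal T\cup\mathcal S_j)^c}+g_j ,
\end{equation}
where the $g_j$ are independent standard Gaussian vectors in $z^\perp$. In \eqref{eq:ideal}, the columns outside $\mathcal T$ are independent with law $Q$, and they are independent of the columns in $\mathcal T$. By \eqref{eq:stop} and Markov's inequality, $|\mathcal S_M|>s$ has probability at most $Be^{-\varepsilon^2\ell/4}$ in the ideal process. Each $j$ uses fresh rows of $Y$. The two processes can thus be coupled to agree except with probability $MN^{-2}+Be^{-\varepsilon^2\ell/4}$, which is $o(1)$ by \eqref{eq:few}.

By \eqref{eq:over}, replacing $Q$ by $Q'$ for the $L-s$ columns outside $\mathcal T$ costs a further $L\zeta=o(1)$ in total variation. After these replacements, and up to the exceptional events already bounded, three facts hold.

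\begin{itemize}
\item Given the marks and the retained columns, the columns discarded in step 3 are independent with law $Q'$. Putting the columns of $X$ outside $\mathcal T$ in their places therefore restores $N-S$ independent standard Gaussian columns. They are independent of $z$, of $w$, of step 2, and of the columns in $\mathcal T$.
\item On $\mathcal T$, row $j$ of \eqref{eq:ideal} has component $w_j/\nu$ along $z/\nu$ and a standard Gaussian orthogonal component. Averaging over $w\sim\Nor(0,\nu^2I_M)$ shows that these $s$ columns are standard Gaussian and independent of $z$.
\item Putting the nonzero entries of $z$ in the places vacated in step 2 restores $S$ independent magnitudes with density $\pi$.
\end{itemize}

Step 5 makes the order of the columns irrelevant and supplies the signs. Let $\tilde G$ be the matrix of selected rows after step 5. We have shown that $(\tilde x,\tilde G)$ is within total variation $o(1)$ of $(x^*,G)$.

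Finally, let the adversary draw $A$ from the conditional law of $\tilde A$ given $(\tilde x,\tilde G)=(x^*,G)$. If the result does not contain the rows of $G$, it returns $G$ instead; this exception has probability zero under the law of $(\tilde x,\tilde G)$. Applying the same kernel to two laws does not increase their distance, so (iii) follows. \qed

\section{The Proof of Theorem~\ref{thm:ld}}\label{app:ld}

The positions of $z$ can be generated as follows. Split the $L$ coordinates uniformly into $s$ ordered blocks of size $B$, and place the $\beta$-th value at a uniform position $i_\beta$ of block $\beta$. It suffices to prove the bound conditionally on the blocks. Then
\[
v:=\frac z{\|z\|_2}=\sum_{\beta=1}^sa_\beta e_{i_\beta},\qquad \sum_\beta a_\beta^2=1,\qquad |a_\beta|\le\frac\chi{\sqrt s},
\]
with independent summands. Write $Y=Z\Pi$, where $\Pi=I-vv^\T$ and $Z\in\R^{m\times L}$ is standard Gaussian and independent of $v$. Norms of tensors below are Frobenius norms.

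We will construct a polynomial map $\Psi$ with $\E\|\Psi(Z)\|_2^2\le9/B$ such that
\begin{equation}\label{eq:cert}
\E[\Psi(Z)\,q(Y)]=\E[v\,q(Y)]\quad\text{for all scalar polynomials $q$ of degree at most }D .
\end{equation}
By Cauchy--Schwarz, this gives $\E\langle F(Y),v\rangle\le3B^{-1/2}(\E\|F(Y)\|_2^2)^{1/2}$. The theorem follows by expanding $\E\|F(Y)-z\|_2^2$ and completing the square.

\subsection*{Generating functions}

For $\Theta\in\R^{m\times L}$ put $u(\Theta)=\E\Psi(Z+\Theta)$. The correspondence $\Psi\mapsto u$ sends Hermite polynomials to monomials, so we may prescribe the polynomial $u$ freely. A Gaussian change of measure gives
\[
\E\big[\Psi(Z)\,e^{\langle\Theta,Y\rangle-\|\Theta\|^2/2}\,\big|\,v\big]=u(\Theta\Pi)\,e^{-\|\Theta v\|_2^2/2}.
\]
The Taylor coefficients of $e^{\langle\Theta,Y\rangle-\|\Theta\|^2/2}$ of order at most $D$ span the polynomials in $Y$ of degree at most $D$. For a function $X$ of $v$, define
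\[
\E_\Theta X=\frac{\E[Xe^{-\|\Theta v\|_2^2/2}]}{\E\, e^{-\|\Theta v\|_2^2/2}} .
\]
Then \eqref{eq:cert} holds provided that
\begin{equation}\label{eq:fix}
\E_\Theta\,u(\Theta\Pi)=\E_\Theta\,v\quad\text{up to terms of degree greater than $D$ in }\Theta .
\end{equation}

Let $J=\Theta^\T\Theta$, so that $\|\Theta v\|_2^2=\langle J,v^{\otimes2}\rangle$. Let $C_{r,j}$ be the joint cumulant of $v^{\otimes r}$ and $j$ copies of $v^{\otimes2}$, taken entrywise. It is a tensor of order $r+2j$. By the definition of cumulants,
\begin{equation}\label{eq:series}
\E_\Theta\,v^{\otimes r}=\sum_{j\ge0}\frac{(-1/2)^j}{j!}\,\langle C_{r,j},J^{\otimes j}\rangle
\end{equation}
as a power series, where the last $2j$ indices are contracted.

\subsection*{A bound on the cumulants}

Put $\Gamma=36\chi D^2$. We claim that, for $r\ge1$ and $d:=r+2j\le6D$,
\begin{equation}\label{eq:cum}
\|C_{r,j}\|\le\Big(\frac\Gamma{\sqrt B}\Big)^r\Big(\frac{\Gamma^2}{\sqrt L}\Big)^j .
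\end{equation}

Every moment tensor of $e_{i_\beta}$ of positive order has norm $B^{-1/2}$. In the formula expressing a cumulant of order $k$ through moments, the absolute values of the coefficients sum to at most $k^k$. So the $k$-th cumulant tensor of $e_{i_\beta}$ has norm at most $k^kB^{-1/2}$. Cumulants add over the blocks, and different blocks occupy disjoint entries. Hence the $k$-th cumulant tensor of $v$ has norm at most
\[
k^kB^{-1/2}\Big(\sum_\beta a_\beta^{2k}\Big)^{1/2}\le(k\chi)^k\,s^{-k/2}\,(s/B)^{1/2}.
\]

The $d$ indices of $C_{r,j}$ fall into $j+1$ groups, one for each argument. The Leonov--Shiryaev formula \cite{LS} writes $C_{r,j}$ as a sum over the partitions of the $d$ indices that connect these groups. Each summand is the tensor product of the cumulant tensors of $v$ over the parts. A connecting partition has at most $d-j=r+j$ parts, because its incidence multigraph with the groups is connected and has $d$ edges. There are at most $d^d$ partitions, and $s\ge B$. Therefore
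\[
\|C_{r,j}\|\le d^d(d\chi)^d\,s^{-d/2}(s/B)^{(r+j)/2}\le\Gamma^d\,B^{-r/2}(sB)^{-j/2},
\]
which is \eqref{eq:cum}.

\subsection*{The contraction}

We look for $u$ of the form
\[
u(\Theta)=\sum_{k=0}^D\langle W_k,J^{\otimes k}\rangle,\qquad W_k\in(\R^L)^{\otimes(1+2k)},
\]
and use the norm $\|W\|_*=\sum_k\lambda^k\|W_k\|$ with $\lambda=2D\sqrt m$. The $k$-th term is homogeneous of degree $2k$ in $\Theta$, with a coefficient tensor of norm $m^{k/2}\|W_k\|$. The corresponding Hermite polynomial has $L^2$ norm at most $\sqrt{(2k)!}\,m^{k/2}\|W_k\|\le\lambda^k\|W_k\|$. Consequently
\begin{equation}\label{eq:L2}
(\E\|\Psi(Z)\|_2^2)^{1/2}\le\|W\|_* .
\end{equation}

Replacing $\Theta$ by $\Theta\Pi$ applies $I-vv^\T$ to each of the last $2k$ indices of $W_k$. Expand this product. The term without $vv^\T$ is $W_k$ itself. For each $1\le i\le2k$ there are at most $(2D)^i$ further terms, and each is, up to sign, a contraction of $W_k$ with $v^{\otimes2i}$ along $i$ indices.

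Apply \eqref{eq:series} to each of these terms. Its contribution at order $k+j$ in $J$ is a contraction of $W_k$ with $C_{2i,j}$, times a scalar of modulus at most one. It has norm at most $\|W_k\|\,\|C_{2i,j}\|$. Drop the orders above $D$, and call the resulting linear operator $\mathcal R$. Then \eqref{eq:fix} follows from
\[
W+\mathcal RW=W^0,\qquad W^0_j=\frac{(-1/2)^j}{j!}\,C_{1,j}\quad(0\le j\le D).
\]

By \eqref{eq:D}, $\lambda\Gamma^2/\sqrt L\le1/(4\Gamma)$. Since $1/B\le m/L\le\sqrt{m/L}$, also $2D\Gamma^2/B\le1/4$. Hence \eqref{eq:cum} bounds the operator norm of $\mathcal R$ by
\[
\sum_{i\ge1}\Big(\frac{2D\Gamma^2}B\Big)^i\ \sum_{j\ge0}\Big(\frac{\lambda\Gamma^2}{\sqrt L}\Big)^j\le\frac13\cdot\frac43=\frac49 .
\]
Using $\|C_{1,0}\|=\|\E v\|_2=B^{-1/2}$, we also get
\[
\|W^0\|_*\le B^{-1/2}\Big(1+\Gamma\sum_{j\ge1}(4\Gamma)^{-j}\Big)\le\tfrac43B^{-1/2}.
\]
So $W=(I+\mathcal R)^{-1}W^0$ exists, and $\|W\|_*\le\frac95\cdot\frac43B^{-1/2}\le3B^{-1/2}$. Together with \eqref{eq:L2}, this completes the proof. \qed

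\section{The Proof of Theorem~\ref{thm:random}}\label{app:random}

Let $e(\tau)=\E[U^2;U\le\tau]$. The function $e(\tau)/\tau^2$ is continuous and vanishes at $0$ and $\infty$, so it attains $\kappa_0$ at some $\tau$. There $\E[U;U\le\tau]>e(\tau)/\tau$, which gives $\kappa>\kappa_0$.

Fix $c'\in(\kappa_0,c)$. Define $\lambda_0=\infty$ and $\lambda_{k+1}^2=e(\lambda_k)/c'$, and stop at the first $k=k_*$ with $\PP(U\le\lambda_k)<c/16$. This takes finitely many steps, because $\lambda_{k+1}^2\le(\kappa_0/c')\lambda_k^2$ for $k\ge1$. Let $\mathsf H_\lambda$ keep the entries of magnitude above $\lambda$, and put $\bar G=G/\sqrt M$. The iterates
\[
x^0=0,\qquad x^{k+1}=\mathsf H_{\lambda_{k+1}}\big(x^k+\bar G^\T\bar G(x^*-x^k)\big)
\]
are computable from $G$ and $y$. We show by induction that, for $k\le k_*$, the vectors $x^k$ and $\mathsf H_{\lambda_k}x^*$ have squared distance $o_\PP(S)$, and that their supports differ in $o_\PP(S)$ places. The case $k=0$ is trivial.

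Let $\I$ be the support of $x^*$, and put $u=x^*-\mathsf H_{\lambda_k}x^*$ and $d=x^k-\mathsf H_{\lambda_k}x^*$. The vector being thresholded is $x^*+\xi+\xi'$, where
\[
\xi=(\bar G^\T\bar G-I)u,\qquad \xi'=(I-\bar G^\T\bar G)d .
\]
The vector $u$ is independent of $G$, and $\|u\|_2^2=(e(\lambda_k)+o_\PP(1))S$. Since $\E[\xi_i^2\mid x^*]\le2\|u\|_2^2/M$, we have $\|\xi_\I\|_2^2=o_\PP(S)$.

Given $x^*$ and the columns in $\I$, the other entries of $\xi$ are independent centered Gaussians with variance
\[
\frac{\|\bar Gu\|_2^2}M=\Big(\frac{c'}c+o_\PP(1)\Big)\frac{\lambda_{k+1}^2}{2\log(N/S)}.
\]
Fix $\lambda'$ strictly between $\sqrt{c'/c}\,\lambda_{k+1}$ and $\lambda_{k+1}$. By the Gaussian tail bound, the entries of $\xi_{\I^c}$ of magnitude above $\lambda'$ have number and total energy $o_\PP(S)$.

By a union bound, all submatrices of $\bar G$ with $2S$ columns have operator norm $O(1)$ with high probability. The vector $d$ is $2S$-sparse with high probability, so
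\[
\max_{|\J|\le S}\|\xi'_\J\|_2^2=o_\PP(S).
\]
In particular, only $o_\PP(S)$ entries of $\xi'$ exceed $\lambda_{k+1}-\lambda'$ in magnitude. It follows that the entries outside $\I$ that survive the thresholding have number and energy $o_\PP(S)$.

On $\I$, the perturbation $\xi+\xi'$ has energy $o_\PP(S)$. Since $\pi$ has no atom, only $o_\PP(S)$ entries cross the threshold. Each of them contributes a squared error of at most $(\lambda_{k+1}+|\xi_i+\xi'_i|)^2$. This completes the induction.

Let $\hat\I$ be the support of $x^{k_*}$. With high probability $|\I\triangle\hat\I|\le cS/8$, and by Lemma~\ref{lem:width}, condition \eqref{eq:width} holds with $t^2=cS/2$. For every nonzero $h\in\ker G$,
\[
\|(x^*+h)_{\hat\I^c}\|_1-\|x^*_{\hat\I^c}\|_1\ge\|h_{\I^c}\|_1-\|h_{\I\triangle\hat\I}\|_1\ge\big(t-\sqrt{cS/8}\big)\|h\|_2>0 .
\]
Hence $x^*$ is the unique minimizer of $\|x_{\hat\I^c}\|_1$ subject to $Gx=y$, which is a linear program. \qed

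\end{appendices}

\begin{thebibliography}{99}\small

\bibitem{DT} D. L. Donoho and J. Tanner, ``Counting faces of randomly projected polytopes when the projection radically lowers dimension,'' \emph{J. Amer. Math. Soc.}, 2009.

\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, ``Living on the edge: Phase transitions in convex programs with random data,'' \emph{Inf. Inference}, 2014.

\bibitem{KXAH} M. A. Khajehnejad, W. Xu, A. S. Avestimehr and B. Hassibi, ``Improving the thresholds of sparse recovery: An analysis of a two-step reweighted basis pursuit algorithm,'' arXiv:1111.1396.

\bibitem{Tak} K. Takeuchi, ``Generalized approximate message-passing for compressed sensing with sublinear sparsity,'' arXiv:2409.06320.

\bibitem{FP} A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein and I. Zadik, ``The Franz--Parisi criterion and computational trade-offs in high dimensional statistics,'' \emph{NeurIPS}, 2022.

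\bibitem{JGM} J. Jin, Y. Gu and S. Mei, ``A stochastic gradient approach on compressive sensing signal reconstruction based on adaptive filtering framework,'' \emph{IEEE J. Sel. Topics Signal Process.}, 2010.

\bibitem{WGC} X. Wang, Y. Gu and L. Chen, ``Proof of convergence and performance analysis for sparse recovery via zero-point attracting projection,'' \emph{IEEE Trans. Signal Process.}, 60(8):4081--4093, 2012.

\bibitem{CG} L. Chen and Y. Gu, ``The convergence guarantees of a non-convex approach for sparse recovery,'' arXiv:1211.7089.

\bibitem{FK} U. Feige and J. Kilian, ``Heuristics for semirandom graph problems,'' \emph{J. Comput. System Sci.}, 2001.

\bibitem{KLLST} J. A. Kelner, J. Li, A. Liu, A. Sidford and K. Tian, ``Semi-random sparse recovery in nearly-linear time,'' arXiv:2203.04002.

\bibitem{MPW} A. Moitra, W. Perry and A. S. Wein, ``How robust are reconstruction thresholds for community detection?'' \emph{STOC}, 2016.

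\bibitem{BBKS} J. B{\l}asiok, R.-D. Buhai, P. K. Kothari and D. Steurer, ``Semirandom planted clique and the restricted isometry property,'' arXiv:2404.14159.

\bibitem{Lopes} M. E. Lopes, ``Estimating unknown sparsity in compressed sensing,'' \emph{ICML}, 2013.

\bibitem{Gordon} Y. Gordon, ``On Milman's inequality and random subspaces which escape through a mesh in $\R^n$,'' \emph{Geometric Aspects of Functional Analysis}, 1988.

\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, ``The convex geometry of linear inverse problems,'' \emph{Found. Comput. Math.}, 2012.

\bibitem{Zhang} C.-H. Zhang, ``Nearly unbiased variable selection under minimax concave penalty,'' \emph{Ann. Statist.}, 2010.

\bibitem{SL0} H. Mohimani, M. Babaie-Zadeh and C. Jutten, ``A fast approach for overcomplete sparse decomposition based on smoothed $\ell^0$ norm,'' \emph{IEEE Trans. Signal Process.}, 2009.

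\bibitem{DDMP} D. Davis, D. Drusvyatskiy, K. J. MacPhee and C. Paquette, ``Subgradient methods for sharp weakly convex functions,'' \emph{J. Optim. Theory Appl.}, 2018.

\bibitem{KT} B. S. Kashin and V. N. Temlyakov, ``A remark on compressed sensing,'' \emph{Math. Notes}, 2007.

\bibitem{MW} C. Mao and A. S. Wein, ``Optimal spectral recovery of a planted vector in a subspace,'' arXiv:2105.15081.

\bibitem{BB} M. Brennan and G. Bresler, ``Reducibility and statistical-computational gaps from secret leakage,'' arXiv:2005.08099.

\bibitem{KKMR} J. Kelner, F. Koehler, R. Meka and D. Rohatgi, ``Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps,'' arXiv:2402.15409.

\bibitem{BDT} R.-D. Buhai, J. Ding and S. Tiegel, ``Computational-statistical gaps for improper learning in sparse linear regression,'' arXiv:2402.14103.

\bibitem{ZSWB} I. Zadik, M. J. Song, A. S. Wein and J. Bruna, ``Lattice-based methods surpass sum-of-squares in clustering,'' \emph{COLT}, 2022.

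\bibitem{BKW} A. S. Bandeira, D. Kunisky and A. S. Wein, ``Computational hardness of certifying bounds on constrained PCA problems,'' arXiv:1902.07324.

\bibitem{BBH} M. Brennan, G. Bresler and W. Huleihel, ``Reducibility and computational lower bounds for problems with planted sparse structure,'' arXiv:1806.07508.

\bibitem{SchW} T. Schramm and A. S. Wein, ``Computational barriers to estimation from low-degree polynomials,'' \emph{Ann. Statist.}, 2022.

\bibitem{SoW} Y. Sohn and A. S. Wein, ``Sharp phase transitions in estimation with low-degree polynomials,'' \emph{STOC}, 2025.

\bibitem{IHT} T. Blumensath and M. E. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, 2009.

\bibitem{LS} V. P. Leonov and A. N. Shiryaev, ``On a method of calculation of semi-invariants,'' \emph{Theory Probab. Appl.}, 1959.

\end{thebibliography}

\end{document}
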